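# Worst-case stability of indoor radio simulation with absorbing walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the invertibility result behind the WLAN deployment method of Oustry, Le Tilly, Clausen, D'Ambrosio and Liberti can be strengthened. We consider their Helmholtz matrix $A$ on an $N\times N$ grid with normalized step $\beta\le\pi/2$, and put $\Lambda=\beta N$. If the air is lossless, while all other materials and a boundary layer absorb uniformly, we prove that $\beta^2\|A^{-1}\|=O(\Lambda^{3/2}+\beta\Lambda^2)$ for every arrangement of the walls. Floors with a single wall material attain the first term for every $\beta$. They attain the second for a sequence of steps which includes $\beta=1$ and tends to zero. For the continuous equation the worst case is $\Theta(\Lambda^{3/2})$, so the second term is created by the grid. Finally, we construct a floor on which one uncapacitated Access Point is optimal at the simulated frequency, while a slightly lower frequency or a finer grid raises the optimal cost to $\Omega(N^2)$.

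## 1 Introduction

The Optimal WLAN Deployment (OWLD) problem of [1] takes its data from a simulator. The signal received at cell $j$ from a device of power $P_i$ at cell $i$ is $p_{ij}=P_i|(A^{-1})_{ji}|$, where $A$ is a finite difference Helmholtz matrix. Proposition 1 of [1] states that $A$ is invertible when a layer along the boundary absorbs energy, but it gives no bound on the inverse. Such a bound decides whether the data survive a change of channel. This paper looks for the best bound that holds for all floor plans, using the fact that every wall in [1] also absorbs energy.

We write $\beta$ for the product of the wavenumber and the grid step, so that the floor is $\Lambda/2\pi$ wavelengths wide, where $\Lambda=\beta N$. The *stability constant* is $\Gamma=\beta^2\|A^{-1}\|$.

### 1.1 The state of the art on Helmholtz stability

Four lines of work are relevant. We express their results in our normalization.

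- *Lossless media.* The multiplier method of Morawetz and Ludwig [2] gives $\Gamma=O(\Lambda)$ under geometric conditions that exclude trapping [3]. Without such conditions, the growth can be exponential [4]. Polynomial bounds hold for a fixed scatterer if a small set of frequencies is removed [5].
- *Absorbing media.* Energy conservation gives shape-independent limits on the response of lossy structures [6, 7]. A standard device for damped waves is to treat the damping as a source term [8]. Here that device squares the nontrapping bound and leads to $O(\Lambda^2)$.
- *Low-loss structures.* An absorber placed at the nodes of a standing wave dissipates little energy. This is the Borrmann effect [9], which Spiller used to design mirrors [10]; see also [11]. Our examples rest on this physical idea.
- *Discretizations.* Solvability of discrete Helmholtz equations without a resolution condition is studied in [12]. The condition $\beta^2\Lambda=O(1)$, usually written $k^3h^2=O(1)$, is the classical requirement for controlling the phase error of second-order schemes [13].

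### 1.2 Position of the present results

Table 1 summarizes our bounds. They need no geometric hypothesis on the walls, and the upper bounds exclude no frequency. To the best of our knowledge, neither the exponent $3/2$ nor the additional term due to the grid was known.

| Setting (Assumption A below, $\Lambda$ large) | Worst case of $\Gamma$ |
|---|---|
| Continuous equation | $\Theta(\Lambda^{3/2})$ |
| Grid, any $\beta\le\pi/2$ | $\Omega(\Lambda^{3/2})$ and $O(\Lambda^{3/2}+\beta\Lambda^2)$ |
| Grid, $\beta=2\sin\frac{\pi}{2q}$ with $q\ge2$ an integer | $\Theta(\Lambda^{3/2}+\beta\Lambda^2)$ |
| Grid, $\beta=1$ | $\Theta(N^2)$ |

*Table 1: Stability with absorbing walls*

Along the steps of the third row, the simulator obeys the bound of the continuous equation if and only if $\beta^2\Lambda=O(1)$. The quarter-wavelength rule used in [1], which reads $\beta\le\pi/2$, is therefore not sufficient for this purpose.

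The value $\beta=1$ is the one listed in Table 7 of [1]. The frequency and step in that table would give $\beta\approx1.51$. The second row covers this value too, and we show that every frequency band around it contains a value where the upper bound is attained.

### 1.3 Outline of the article

Section 2 fixes the model. Section 3 proves the upper bound. Section 4 constructs the extremal floors and treats the continuous equation. Section 5 derives consequences for the signal strengths and for the OWLD problem.

## 2 The simulation model

### 2.1 The finite difference system

Let $\Omega=\{1,\dots,N\}^2$. Functions on $\Omega$ are extended by zero to $\mathbb Z^2$. We write $\|\cdot\|$ for the $\ell^2$ norm and the associated operator norm, and $\|\cdot\|_X$ for the $\ell^2$ norm over a set $X$. For $j=1,2$, let
$$\nabla_j^+u(x)=u(x+e_j)-u(x),\qquad \nabla_j^-u(x)=u(x)-u(x-e_j),\qquad \Delta_j=\nabla_j^+-\nabla_j^-.$$
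We put $\Delta=\Delta_1+\Delta_2$ and $H=\Delta+\beta^2$.

Let $h$ be the step, $\omega$ the angular frequency, $c_0$ the speed of light, $n$ the refractive index and $\alpha$ the diffusive coefficient. Equation (7) of [1] is $A\Psi=F$, where
$$A\Psi=H\Psi+\beta^2\chi\Psi\ \text{ on }\Omega,\qquad \beta=\frac{\omega h}{c_0},\qquad \chi=n^2-1-i\tau,\qquad \tau=\frac{c_0^2\alpha}{\omega}\ge0 .$$
The *contrast* $\chi$ vanishes in the air. We always assume $0<\beta\le\pi/2$, and we write $G=A^{-1}$, which is a symmetric matrix. Taking imaginary parts gives
$$\beta^2\sum_{\Omega}\tau|\Psi|^2\le|\langle\Psi,A\Psi\rangle|, \tag{1}$$
and the same holds for $A^*$.

The *frame* $B$ consists of the $\ell=\lceil2/\beta\rceil$ outermost layers of $\Omega$. Note that $2/\beta\le\ell\le4/\beta$. For $\beta\ge1$, it is the two-cell layer of [1, Assumption 1].

**Assumption A.** *For a constant $K\ge1$, we have $|\chi|\le K\min(1,\tau)$ on $\Omega$, and $\tau\ge1/K$ on $B$.*

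A *two-material floor* has $\chi=\chi_w$ on a set of walls $W\supseteq B$ and $\chi=0$ elsewhere, where $\tau_w=-\operatorname{Im}\chi_w>0$. Such a floor satisfies Assumption A with $K$ depending only on $\chi_w$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ or $\chi_w$.

### 2.2 Why must the walls absorb?

An absorbing frame alone allows a standard trapped mode. Take $\beta=1$, $N=2m-1$ and $\Psi(x)=(-1/2)^{|x_1-m|+|x_2-m|}$. Let $n^2$ equal $9$, $15/2$ or $6$ according to whether zero, one or two coordinates equal $m$. Let $\tau=1$ on $B$ and $\tau=0$ elsewhere. Then $A\Psi$ vanishes outside $B$ and has norm $O(2^{-N/2})$, so $\|G\|\ge c\,2^{N/2}$.

## 3 An upper bound for every floor plan

### 3.1 Three inequalities

A wall can deflect the field without absorbing much of it only near a node, where the field is small compared with its gradient. The first lemma limits how much of the gradient can lie in such places.

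**Lemma 1.** *Let $u_0,\dots,u_{N+1}\in\mathbb C$ with $u_0=u_{N+1}=0$. Put $d_x=u_{x+1}-u_x$ for $0\le x\le N$, and $d'_x=d_x-d_{x-1}$ for $1\le x\le N$. For every $\lambda>0$,*
$$\sum_{x:\ |u_x|\le\lambda|d_x|}|d_x|^2\le6(\lambda+1)\,\|d\|\,\|d'\|.$$

*Proof.* Suppose first that $u$ is real, and let $\mu=\lambda+1$. Define $P(a,b)$ as $b$ times the projection of $a$ onto $[-\mu|b|,\mu|b|]$. Then $P(0,b)=0$ and
$$|P(a,b)-P(a,\tilde b)|\le\mu(|b|+|\tilde b|)\,|b-\tilde b|.$$
Since the projection is nondecreasing, $P(u_{x+1},d_x)-P(u_x,d_x)\ge0$. If $|u_x|\le\lambda|d_x|$, both $u_x$ and $u_{x+1}$ lie in the interval, and this difference equals $d_x^2$. The sum in the statement is therefore at most
$$\sum_{x=0}^N\big(P(u_{x+1},d_x)-P(u_x,d_x)\big)=\sum_{x=1}^N\big(P(u_x,d_{x-1})-P(u_x,d_x)\big)\le2\mu\|d\|\|d'\|.$$

Now let $u$ be complex, with $|u_x|\le\lambda|d_x|$. One of the sequences $\tilde u\in\{\operatorname{Re}u,\operatorname{Im}u\}$ has a difference $\tilde d_x$ with $|d_x|^2\le2\tilde d_x^2$, and then $|\tilde u_x|\le\sqrt2\lambda|\tilde d_x|$. We apply the real case to both sequences and use Cauchy–Schwarz. The resulting constant is $4(\sqrt2\lambda+1)\le6(\lambda+1)$. □

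The second lemma controls the reflection at the Dirichlet boundary.

**Lemma 2.** *If $\ell\le N$, every $\Psi$ supported in $\Omega$ satisfies*
$$\|H\Psi\|_{\mathbb Z^2\setminus\Omega}^2\le C\big(\ell\,\|\Delta\Psi\|_B^2+\ell^{-3}\|\Psi\|_B^2\big).$$

*Proof.* The left side is the sum, over the four sides of $\Omega$, of $|\Psi|^2$ on the outermost line. By symmetry we treat the line $x_1=1$.

Expand each column of $\Psi$ in an orthonormal eigenbasis of $-\Delta_2$ on $\{1,\dots,N\}$. For an eigenvalue $\mu\ge0$, let $a_x$ be the coefficient in column $x$, with $a_0=0$. The corresponding coefficient of $\Delta\Psi$ is $g_x=a_{x+1}+a_{x-1}-(2+\mu)a_x$.

Choose $\varrho\in(0,1]$ with $\varrho+\varrho^{-1}=2+\mu$. For $x\ge0$, put $b_x=(1-x^2/\ell^2)_+^2$ and $z_x=\varrho^xb_x$. For $x\ge1$,
$$\tilde z_x:=z_{x+1}+z_{x-1}-(2+\mu)z_x=\varrho^{x+1}(b_{x+1}-2b_x+b_{x-1})-\varrho^{x-1}(1-\varrho^2)(b_x-b_{x-1}).$$
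The second difference of $b$ has modulus at most $8/\ell^2$. Moreover $|b_x-b_{x-1}|\le4x/\ell^2$ and $x\varrho^{x-1}(1-\varrho)\le1$. Hence $|\tilde z_x|\le16/\ell^2$.

Summation by parts gives $a_1=\sum_{x=1}^{\ell}(a_x\tilde z_x-g_xz_x)$. Therefore
$$|a_1|^2\le C\sum_{x=1}^{\ell}\big(\ell|g_x|^2+\ell^{-3}|a_x|^2\big),$$
and we sum over the eigenbasis. □

The third lemma is a lattice form of the Morawetz estimate. Its multiplier is the usual conjugate operator of the discrete Laplacian [14]:
$$\mathcal Mu(x)=\sum_{j=1}^2\Big[(x_j+\tfrac12)\,u(x+e_j)-(x_j-\tfrac12)\,u(x-e_j)\Big].$$

**Lemma 3.** *Every finitely supported $u$ on $\mathbb Z^2$ satisfies*
$$\tfrac13\beta^2\|u\|^2\le|\langle Hu,\mathcal Mu\rangle|+|\langle Hu,u\rangle|+\|Hu\|^2.$$

*Proof.* Let $D_j=(\nabla_j^++\nabla_j^-)/2$. The operator $\mathcal M$ is skew-symmetric, and direct expansion gives $H\mathcal M-\mathcal MH=4(D_1^2+D_2^2)$. Hence
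$$\operatorname{Re}\langle Hu,\mathcal Mu\rangle=-2\sum_j\|D_ju\|^2.$$
If $s_j\in[0,4]$ is the Fourier symbol of $-\Delta_j$, then $-D_j^2$ has symbol $s_j-s_j^2/4$. With $s=s_1+s_2$ and $\hat H=\beta^2-s$,
$$\sum_j\Big(s_j-\frac{s_j^2}4\Big)\ge s-\frac{s^2}4=\beta^2\Big(1-\frac{\beta^2}4\Big)-\Big(1-\frac{\beta^2}2\Big)\hat H-\frac{\hat H^2}4 .$$
Since $1-\beta^2/4\ge1/3$ and $|1-\beta^2/2|\le1$, Plancherel's identity proves the claim. □

### 3.2 The stability estimate

**Proposition 4.** *Under Assumption A, if $\Lambda\ge4$, then $A$ is invertible and*
$$\Gamma\le C\big(\Lambda^{3/2}+\beta\Lambda^2\big).$$

*Proof.* Take $\|\Psi\|=1$, put $F=A\Psi$, and write $\|F\|=\beta^2\nu$. We must show that $1\le C\nu(\Lambda^{3/2}+\beta\Lambda^2)$, so we may assume $\nu\le1$.

1. *Energy estimates.* By (1) and Assumption A,
$$\sum|\chi||\Psi|^2\le K\nu,\qquad\|\chi\Psi\|^2\le K^2\nu,\qquad\|\Psi\|_B^2\le K\nu .$$
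On $\Omega$ we have $\Delta\Psi=F-\beta^2(1+\chi)\Psi$. Thus $\|\Delta\Psi\|_\Omega\le C\beta^2$ and $\|\Delta\Psi\|_B^2\le C\beta^4\nu$. The matrices $-\Delta_1$ and $-\Delta_2$ on $\Omega$ commute and are positive, and $\sum_j\|\nabla_j^+\Psi\|^2=-\langle\Psi,\Delta\Psi\rangle$. It follows that
$$\|\Delta_j\Psi\|_\Omega\le C\beta^2,\qquad\|\nabla_j^\pm\Psi\|\le C\beta. \tag{2}$$
Since $\ell\le4/\beta\le N$, Lemma 2 gives
$$\|H\Psi\|^2_{\mathbb Z^2\setminus\Omega}\le C\beta^3\nu. \tag{3}$$
Together with $H\Psi=F-\beta^2\chi\Psi$ on $\Omega$, this yields
$$|\langle H\Psi,\Psi\rangle|+\|H\Psi\|^2\le C\beta^2\nu. \tag{4}$$

2. *Contribution of the walls.* Fix $\lambda>0$, a direction $j$ and a sign. Where $|\Psi|>\lambda|\nabla_j^\pm\Psi|$, the quantity $|\chi||\Psi||\nabla_j^\pm\Psi|$ is at most $|\chi||\Psi|^2/\lambda$. Elsewhere it is at most $K\lambda|\nabla_j^\pm\Psi|^2$. We apply Lemma 1 to each grid line, reversed for the backward difference. Cauchy–Schwarz over the lines and (2) give
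$$\sum_\Omega|\chi||\Psi||\nabla_j^\pm\Psi|\le C\Big(\frac\nu\lambda+\lambda(\lambda+1)\beta^3\Big). \tag{5}$$

3. *The multiplier.* On $\Omega$,
$$|\mathcal M\Psi|\le2|\Psi|+2N\sum_{j,\pm}|\nabla_j^\pm\Psi|,$$
so $\|\mathcal M\Psi\|_\Omega\le C\Lambda$. A cell outside $\Omega$ has at most one neighbor in $\Omega$, so $|\mathcal M\Psi|\le2N|H\Psi|$ there. By (3) and (5),
$$\begin{aligned}|\langle H\Psi,\mathcal M\Psi\rangle|&\le\|F\|\,\|\mathcal M\Psi\|_\Omega+\beta^2\sum_\Omega|\chi||\Psi||\mathcal M\Psi|+CN\beta^3\nu\\&\le C\beta^2\Big(\nu\Lambda+\frac{\nu N}\lambda+\lambda(\lambda+1)\beta^3N\Big).\end{aligned}$$

4. *Choice of $\lambda$.* Put $p=\beta^3N$. Lemma 3, (4) and step 3 give a constant $C_1$, independent of $\lambda$, such that
$$1\le C_1\big(\nu\Lambda+\nu N/\lambda+\lambda^2p+\lambda p\big).$$
Take $\lambda=\min\{(4C_1p)^{-1/2},(4C_1p)^{-1}\}$. The last two terms then contribute at most $1/2$, and so $1\le C\nu(\Lambda+N\sqrt p+Np)$. Finally, $N\sqrt p=\Lambda^{3/2}$ and $Np=\beta\Lambda^2$. □

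The term $\beta\Lambda^2$ comes only from the "$+1$" in Lemma 1. It reflects the fact that a discrete field can vanish on a whole cell without being flat there.

## 4 Lower bounds

We fix any wall material $\chi_w$ with $\tau_w>0$. Let $\Gamma^*(\beta,N)$ be the maximum of $\Gamma$ over two-material floors.

### 4.1 Residuals inside the walls

In a test field, a residual located in the walls counts only through its square.

**Lemma 5.** *On a two-material floor with $\Lambda\ge4$, let $\psi\ne0$ satisfy $H\psi=f+g$ on $\Omega$, with $g$ supported in $W$. Then $\|G\|\ge c/E$, where*
$$E=\frac{\|f\|}{\|\psi\|}+\frac{\beta^{-2}\|g\|^2+\beta^2\|\psi\|_W^2}{\|\psi\|^2}.$$

*Proof.* Inequality (1) for $A^*$ gives $\beta^2\tau_w\|G^*F\|_W^2\le\|G\|\|F\|^2$ for all $F$. By duality, $\|Gv\|\le C\beta^{-1}\|G\|^{1/2}\|v\|$ for all $v$ supported in $W$. Since $\psi=Gf+G(g+\beta^2\chi\psi)$, we obtain $1\le\|G\|E+C(\|G\|E)^{1/2}$. □

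### 4.2 Floors with parallel partitions

**Proposition 6.** *There is $\Lambda_0$, depending only on $\chi_w$, such that the following hold for $\Lambda\ge\Lambda_0$.*

*(a) For every $\beta\le\pi/2$, we have $\Gamma^*\ge c\Lambda^{3/2}$.*

*(b) If moreover $\beta=2\sin\frac{\pi a}{2q}$ with integers $0<a<q\le N/64$, then $\Gamma^*\ge c\Lambda^2/q$.*

*Proof.* We superpose truncated sine waves, each of which starts at one wall and ends at another. Let $\kappa_0=2\arcsin(\beta/2)$, so that $\beta\le\kappa_0\le\min(2\beta,2)$.

1. *Parameters.* Suppose we are given:
   - an integer $t\in[N/8,N/4]$;
   - a number $\kappa\in[\beta/2,\kappa_0]$ with $\kappa t\in2\pi\mathbb Z$;
   - a set $S$ of $m\ge1$ integers in $X=[N/4,N/4+t/2]$, with $|e^{i\kappa s}-e^{i\kappa s'}|\le\eta\le1/2$ for all $s,s'\in S$.

   Define $\xi\in[0,\pi]$ by $4\sin^2(\kappa/2)+4\sin^2(\xi/2)=\beta^2$. The walls are the frame and the columns $x_1\in S\cup(S+t)$.

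2. *The horizontal profile.* Let
$$\varphi(x)=\sum_{s\in S}\mathbf 1_{[s,s+t]}(x)\,\sin\kappa(x-s).$$
It is supported in $[N/4,5N/8]$ and satisfies
$$\varphi(x+1)+\varphi(x-1)-2\cos\kappa\;\varphi(x)=\sin\kappa\,(\mathbf 1_S-\mathbf 1_{S+t})(x). \tag{6}$$
Here $\beta/5\le\sin\kappa\le\beta$. On $S\cup(S+t)$, each term of $\varphi$ has modulus at most $\eta$, so $|\varphi|\le m\eta$.

   On $Y=[N/4+t/2,N/4+t]\cap\mathbb Z$ all terms are present. There $\varphi$ is a sinusoid of amplitude $|\sum_se^{-i\kappa s}|\ge m/2$. For any phase $\vartheta$ and large $\Lambda$,
$$\sum_{x\in Y}\sin^2(\kappa x+\vartheta)\ge\frac{|Y|}2-\frac1{2\sin\kappa}\ge cN.$$
Hence $\|\varphi\|^2\ge cm^2N$.

3. *The test field.* Fix a nonzero smooth function $\zeta$ supported in $[1/4,3/4]$. Put $v(y)=e^{i\xi y}\zeta(y/N)$ and $\psi(x)=\varphi(x_1)v(x_2)$. For large $\Lambda$, the field $\psi$ vanishes on $B$ and $\|v\|^2\ge cN$. Taylor's formula gives
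$$|v(y+1)+v(y-1)-2\cos\xi\;v(y)|\le C(N^{-2}+\xi/N). \tag{7}$$
We split $H\psi=f+g$, where $f$ comes from (7) and $g$ comes from (6). Then $g$ is supported in $W$, and
$$\|g\|^2\le2m\beta^2\|v\|^2,\qquad\|\psi\|_W^2\le2m^3\eta^2\|v\|^2.$$
Lemma 5 gives $\Gamma^*\ge c\beta^2/E$ with
$$E\le C\Big(\frac1{N^2}+\frac\xi N+\frac{1+\beta^2m^2\eta^2}{mN}\Big). \tag{8}$$

4. *Proof of (a).* Take $t=\lfloor N/4\rfloor$, and let $\kappa$ be the largest multiple of $2\pi/t$ not exceeding $\kappa_0$. Then $\kappa\ge\beta/2$ for large $\Lambda$. Also $4\sin^2(\xi/2)=2(\cos\kappa-\cos\kappa_0)\le C\beta/N$, so $\xi/N\le C\beta^2\Lambda^{-3/2}$.

   Take $\eta=\Lambda^{-1/2}$ and cut the unit circle into $\lceil2\pi/\eta\rceil$ equal arcs. One arc contains $e^{i\kappa s}$ for at least $c\eta N$ integers $s\in X$. Let $S$ consist of exactly $m=\lceil c\eta N\rceil$ of them. Since $\eta N\ge1$, we have $\beta m\eta\le C$ and $1/(mN)\le C\beta^2\Lambda^{-3/2}$. Thus (8) gives $E\le C\beta^2\Lambda^{-3/2}$.

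5. *Proof of (b).* Take $\kappa=\kappa_0=\pi a/q$. Let $t$ be a multiple of $2q$ in $[N/8,N/4]$, and let $S=X\cap2q\mathbb Z$. Then $\xi=\eta=0$ and $m\ge N/(64q)$. Thus (8) gives $E\le Cq/N^2$. □

**Corollary 7.** *For large $\Lambda$, we have $\Gamma^*=\Theta(\Lambda^{3/2}+\beta\Lambda^2)$ in each of the following cases:*

*(i) $\beta^2\Lambda\le1$;*

*(ii) $\beta=2\sin\frac\pi{2q}$ with an integer $q\ge2$, in particular $\beta=1$;*

*(iii) $\beta$ is a suitable value, independent of $N$, in any prescribed band $[(1-\varepsilon)\beta_0,\beta_0]$ with $\beta_0\le\pi/2$ and $0<\varepsilon<1$.*

*The constants and the threshold on $\Lambda$ depend only on $\chi_w$ and, in case (iii), on $\varepsilon$.*

*Proof.* By Propositions 4 and 6(a), it remains to obtain the term $\beta\Lambda^2$ in cases (ii) and (iii). By Proposition 6(b), it suffices to have $q=O(1/\beta)$, which also ensures $q\le N/64$ for large $\Lambda$. In case (ii), $q\le\pi/\beta$.

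In case (iii), put $\kappa=2\arcsin(\beta_0/2)$, $a=\lceil\kappa/(\pi\varepsilon)\rceil$ and $q=\lceil\pi a/\kappa\rceil$. Then $1/\varepsilon\le q\le C/(\varepsilon\beta_0)$ and $(1-\varepsilon)\kappa\le\pi a/q\le\kappa$. By concavity of the sine, $\beta=2\sin\frac{\pi a}{2q}$ lies in the band. □

### 4.3 The continuous equation

In this subsection the wavenumber is $1$, the floor is $(0,\Lambda)^2$, and norms are $L^2$ norms. Let $\mathcal A=\partial_1^2+\partial_2^2+1+\chi$, with domain $H^2\cap H_0^1$.

**Proposition 8.** *Let $\Lambda\ge5$ and let $\chi$ be measurable, with $\tau=-\operatorname{Im}\chi$. Suppose that $|\chi|\le K\min(1,\tau)$, and that $\tau\ge1/K$ within distance $3$ of the boundary. Then $\|\mathcal A^{-1}\|\le C\Lambda^{3/2}$. For every $\chi_w$ with $\tau_w>0$ and all large $\Lambda$, some two-material floor of this kind has $\|\mathcal A^{-1}\|\ge c\Lambda^{3/2}$.*

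*Proof.*

1. *Upper bound.* Put $\beta=\Lambda/(N+1)$. Let $\chi_N(x)$ be the mean of $\chi$ over the square of side $\beta$ centered at $\beta x$. For large $N$, the contrast $\chi_N$ satisfies Assumption A, and as a step function it converges to $\chi$ in $L^2$.

   Let $u$ be a finite sum of Dirichlet eigenfunctions of the square. Apply Proposition 4 to the samples $u(\beta x)$, and let $N\to\infty$. The term $\beta\Lambda^2$ disappears and leaves $\|u\|\le C\Lambda^{3/2}\|\mathcal Au\|$. Such sums are dense in the domain for the graph norm. As $\mathcal A$ is Fredholm of index zero, the bound follows.

2. *Lower bound.* Take $t\in2\pi\mathbb Z\cap[\Lambda/8,\Lambda/4]$ and $\eta=\Lambda^{-1/2}$. Let $S$ be the set of $s\in[\Lambda/4,\Lambda/4+t/2]$ with $s\bmod2\pi\in[0,\eta]$. Its measure $m$ is $\Theta(\eta\Lambda)$. The walls are the boundary layer and the strips $x_1\in S\cup(S+t)$. The function
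$$\varphi(x)=\int_S\mathbf 1_{[s,s+t]}(x)\sin(x-s)\,ds$$
satisfies $\varphi''+\varphi=\mathbf 1_S-\mathbf 1_{S+t}$. As before, $|\varphi|\le m\eta$ on $S\cup(S+t)$, and $\|\varphi\|^2\ge cm^2\Lambda$.

   The proof of Lemma 5 applies unchanged to $\mathcal A$, with $\beta=1$. For $\psi=\varphi(x_1)\zeta(x_2/\Lambda)$ we obtain
$$E\le C\Big(\Lambda^{-2}+\frac{1+m^2\eta^2}{m\Lambda}\Big)\le C\Lambda^{-3/2}.\qquad□$$

On the unit square with wavenumber $k$, the worst resolvent norm is thus $\Theta(k^{-1/2})$. This exceeds the nontrapping order $k^{-1}$ by exactly $k^{1/2}$.

## 5 Consequences for the OWLD problem

### 5.1 Dependence on the channel

The formulation in [1, Sect. 3.1] uses the same values $p_{ij}$ on all channels. Proposition 4 gives a range of frequencies in which this is justified, in the mean square sense, on every floor.

**Corollary 9.** *Under the hypotheses of Proposition 4, multiply $\omega$ by $1+\varepsilon$, keeping $h$, $n$ and $\alpha$ fixed. Put $z=|\varepsilon|(\Lambda^{3/2}+\beta\Lambda^2)$. If $z\le c$, the new strengths $p'$ satisfy, for every source $i$,*
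$$\sum_{j\in\Omega}(p'_{ij}-p_{ij})^2\le Cz^2\sum_{j\in\Omega}p_{ij}^2 .$$

*Proof.* The new matrix $A'$ satisfies $\|A'-A\|\le C\beta^2|\varepsilon|$, so $\|G(A'-A)\|\le Cz\le1/2$. The fields are related by $\Psi'=(I+G(A'-A))^{-1}\Psi$. Hence $\|\Psi'-\Psi\|\le Cz\|\Psi\|$. □

For $\beta=1$, this range is $|\varepsilon|=O(N^{-2})$. We now show that it cannot be enlarged.

### 5.2 A floor without path loss

Let $\beta=1$ and $N=3M-1$. The *striped floor* is the two-material floor whose walls are the frame and the columns $x_1\in3\mathbb Z$.

We also simulate this floor with the frequency multiplied by $1-\varepsilon$, where $0\le\varepsilon\le1/2$, and with every cell divided into $r\times r$ cells of the same material. The matrix is then
$$A=\Delta+r^{-2}\big((1-\varepsilon)^2+w\mathbf 1_W\big),\qquad\text{with }|w|\le|\chi_w|\text{ and }\operatorname{Im}w\le-\tau_w/2 .$$

**Proposition 10.** *For large $N$, the striped floor has the following properties.*

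*(a) If $\varepsilon=0$ and $r=1$, then $|G_{ij}|\ge c$ for at least $cN^4$ pairs $(i,j)$ of air cells.*

*(b) If $r=1$, then $N^{-4}\sum_{i,j}|G_{ij}|^2\le C/(1+\varepsilon N^2)$.*

*(c) If $\varepsilon>0$ or $r\ge2$, then $|G_{ij}|\le C'e^{-c'|i-j|_1}$, where $c',C'>0$ depend only on $\chi_w$, $\varepsilon$ and $r$.*

*Proof.* In steps 1 to 3 we take $r=1$ and put $\delta=1-(1-\varepsilon)^2\in[\varepsilon,1]$.

1. *A coercive form.* Given $\Psi$, let $b$ be its restriction to the columns $x_1\in3\mathbb Z$. Delete these columns and change the sign in every second corridor:
$$\Psi^\flat(2k+l,y)=(-1)^k\,\Psi(3k+l,y),\qquad0\le k<M,\quad l\in\{1,2\}.$$
Extend $\Psi^\flat$ by zero, and define a positive definite matrix $Q$ by
$$\langle\Psi,Q\Psi\rangle=\sum_j\|\nabla_j^+\Psi^\flat\|^2+\|b\|^2+\delta\|\Psi\|^2 .$$
Up to a signed permutation, $Q-\delta I$ is the direct sum of an identity matrix and the Dirichlet Laplacian of a $2M\times N$ grid. In particular $\|Q\|\le9$.

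   Let $F=A\Psi$ and $Z=|\langle\Psi,F\rangle|+\|F\|^2$. By (1), $\|\Psi\|_W^2\le CZ$. For $1\le k<M$, put $\sigma(3k,y)=\Psi(3k-1,y)+\Psi(3k+1,y)$. The equation on the deleted columns gives $\|\sigma\|\le\|F\|+C\|b\|$, so $\|\sigma\|^2\le CZ$. Expanding the quadratic form, we find
$$\begin{aligned}-\langle\Psi,(\Delta+1-\delta)\Psi\rangle={}&\delta\|\Psi\|^2+\|\nabla_2^+\Psi\|^2+\sum_{k,y}|\Psi(3k+1,y)-\Psi(3k+2,y)|^2\\&+\|b\|^2-2\operatorname{Re}\langle b,\sigma\rangle .\end{aligned}$$
The left side and the last term have modulus at most $CZ$. Hence each of the other terms is at most $CZ$.

   The horizontal differences of $\Psi^\flat$ are, up to sign, those in the displayed sum, the values of $\sigma$, and the values of $\Psi$ on the wall columns $1$ and $N$. Its vertical differences are among those of $\Psi$, up to sign. Therefore
$$\|Q^{1/2}\Psi\|^2\le CZ\le C\big(\|Q^{1/2}\Psi\|\,\|Q^{-1/2}F\|+9\|Q^{-1/2}F\|^2\big).$$
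It follows that $A$ is invertible and
$$G=Q^{-1/2}TQ^{-1/2}\quad\text{with}\quad\|T\|\le C. \tag{9}$$

2. *Proof of (b).* The eigenvalues of the Dirichlet Laplacian above are indexed by $k,l\ge1$ and are at least $(k^2+l^2)/N^2$. Writing $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, (9) gives
$$\|G\|_{\mathrm F}^2=\operatorname{tr}(Q^{-1}TQ^{-1}T^*)\le C\|Q^{-1}\|_{\mathrm F}^2\le CN^2+\sum_{k,l\ge1}\frac{CN^4}{(k^2+l^2+\delta N^2)^2}\le\frac{CN^4}{1+\delta N^2}.$$

3. *Proof of (a).* The test field of Proposition 6(b), with $a=1$ and $q=3$, vanishes on all walls of the striped floor. Its residual $g$ is supported in these walls. Lemma 5 thus gives $\|G\|\ge cN^2$.

   Choose unit vectors with $Gv=\|G\|u$ and $G^*u=\|G\|v$. By (9) and $\|Q^{-1/2}\|\le N$, both $\|Q^{1/2}u\|$ and $\|Q^{1/2}v\|$ are at most $C/N$. By (1), so are $\|u\|_W$ and $\|v\|_W$. For large $N$, the restrictions $u',v'$ to the air therefore satisfy
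$$|\langle u',Gv'\rangle|\ge\|G\|/2\ge c_1N^2$$
for a constant $c_1>0$.

   Every finitely supported $f$ satisfies the discrete Ladyzhenskaya inequality
$$\|f\|_4^4\le\Big(\sum_{x_2}\max_{x_1}|f|^2\Big)\Big(\sum_{x_1}\max_{x_2}|f|^2\Big)\le4\|f\|^2\|\nabla_1^+f\|\|\nabla_2^+f\| .$$
Applied to $u^\flat$ and $v^\flat$, it gives $\|u'\|_4\|v'\|_4\le C/N$.

   Let $\mathcal P$ be the set of pairs of air cells with $|G_{ij}|\ge c_1/2$. Since $\|u'\|_1\|v'\|_1\le N^2$, the other pairs contribute at most $c_1N^2/2$ to $|\langle u',Gv'\rangle|$. Hölder's inequality and (b) yield
$$c_1N^2/2\le\|G\|_{\mathrm F}\,\|u'\|_4\|v'\|_4\,|\mathcal P|^{1/4}\le CN|\mathcal P|^{1/4}.$$
Hence $|\mathcal P|\ge cN^4$.

4. *Proof of (c).* The air consists of horizontal runs of $2r$ cells. The principal submatrix of $-\Delta$ on the air is therefore bounded below by $\mu_r=4\sin^2\frac\pi{4r+2}$. Since $\sin x\ge3x/\pi$ on $[0,\pi/6]$,
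$$\sqrt{\mu_r}\ge\frac3{2r+1}>\frac{1-\varepsilon}r$$
whenever $\varepsilon>0$ or $r\ge2$. The equations in the air then give $\|\Psi\|\le C'(\|A\Psi\|+\|\Psi\|_W)$, and (1) gives $\|\Psi\|_W^2\le C'\|A\Psi\|\|\Psi\|$. Thus $\|G\|\le C'$, uniformly in $N$.

   We finish with the Combes–Thomas argument [15]. Conjugating $A$ by the diagonal weight $e^{c'|x-j|_1}$ changes it by at most $4(e^{c'}-1)$ in norm. For small $c'$, the conjugated inverse has norm at most $2C'$. Its $(i,j)$ entry is $e^{c'|i-j|_1}G_{ij}$. □

By (a) and (b), a relative frequency change of $C/N^2$ already halves the mean square signal. The range in Corollary 9 is therefore optimal for $\beta=1$.

### 5.3 Effect on the optimal deployment

We use the following data from the experiments of [1]. The powers $P_{\rm AP}\ge P_{\rm client}>0$ are fixed, all demanded rates equal $1/2$, and each installed Access Point (AP) and each unserved client costs $10$. With ambient noise $\theta$, AP $j$ can serve client $i$ only if
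$$\min(p_{ij},p_{ji})\ge(\sqrt2-1)\,\theta. \tag{10}$$
Clients of the same AP do not interfere. For a deployment with one AP, condition (10) and the capacity of that AP are thus the only constraints. Unlike the experiments of [1], we take the capacity large enough to serve all clients.

**Corollary 11.** *There is a constant $\theta>0$ such that, for all large $N\equiv2\pmod3$, some uncapacitated OWLD instance on the striped floor has optimal value $10$. If its signals are recomputed with fixed parameters $(\varepsilon,r)\ne(0,1)$, its optimal value becomes $\Omega(N^2)$, even without the interference constraints.*

*Proof.* By Proposition 10(a), some air cell $j$ satisfies $|G_{ij}|\ge c$ for a set $I$ of at least $cN^2$ air cells. Place a client on each cell of $I$, let every air cell be a candidate position, and put $\theta=cP_{\rm client}$. One AP at $j$ serves all clients, and no solution costs less than $10$.

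After refinement, place each device in any subcell of its cell. By Proposition 10(c) and (10), every AP now serves at most $D$ clients, where $D\ge1$ does not depend on $N$. Every solution therefore costs at least $10|I|/D$. □

## 6 Conclusion

With absorbing walls, the invertibility statement of [1] can be strengthened to $\Gamma=O(\Lambda^{3/2}+\beta\Lambda^2)$ for all floor plans. The first term is the exact worst case of the continuous equation. The second is attained at $\beta=1$ and somewhere in every frequency band. The striped floor shows that neither the quarter-wavelength rule nor the use of one signal matrix for all channels can be justified for every floor plan.

Our examples have partitions at the scale of the wavelength, and our constants depend on the materials. They do not show that the computations of [1] are inaccurate on the buildings tested there.

One case remains open. For a prescribed step $\beta$ such that $\arcsin(\beta/2)/\pi$ is irrational, we only locate the worst case between the orders $N^{3/2}$ and $N^2$.
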